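\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Can Structured Measurements Beat the Gaussian Phase Transition of Nuclear Norm Minimization at Low Rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the design of measurements for nuclear norm minimization. The unknown is a real $n_1\times n_2$ matrix, $n_1\le n_2$, of rank $r=o(n_1)$, with uniformly random singular vectors. The Gaussian phase transition, which lies at $6nr$ measurements for $n\times n$ matrices, is the usual benchmark for this decoder. We prove that it is asymptotically optimal among all linear operators if and only if both $r$ and $n_2/n_1$ tend to infinity. If either stays bounded, exchanging some Gaussian measurements for structured ones saves a constant fraction of the total. The fraction obtained for square matrices is small and is not computed. For rank one and $n_2/n_1\to\infty$, it is one half, and recovery takes place at the degrees-of-freedom limit.

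We also prove a non-asymptotic lower bound for every operator and every rank. For square matrices with $1\ll r\ll n$, recovery with probability tending to one requires $(3-o(1))nr$ measurements. In that regime, no design brings the nuclear norm down to the $2nr$ degrees of freedom.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ollaborative} filtering, system identification, and sensor localization all call for the reconstruction of a low-rank matrix from a few linear measurements. The standard tractable method is nuclear norm minimization (NNM) \cite{RFP}. A real $n_1\times n_2$ matrix of rank $r$, with $n_1\le n_2$, has $d_r=r(n_1+n_2-r)$ degrees of freedom, and it is natural to ask how close to $d_r$ measurements NNM can work.

For Gaussian measurements, the answer is known. Sufficient conditions were obtained by Oymak and Hassibi \cite{OH} and by Chandrasekaran et al.\ \cite{CRPW}. Donoho, Gavish, and Montanari \cite{DGM} matched the observed transition to the minimax risk computed in \cite{DG}, and Amelunxen et al.\ \cite{ALMT} proved that the transition is sharp. When $r\ll n_1$, it is located at
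\begin{equation}\label{mG}
m_G=r(n_1+n_2)+r(\sqrt{n_1}+\sqrt{n_2})^2,
\end{equation}
which is about $3d_r$ for square matrices. In the proportional regime, the same transition holds for a broad class of operators with independent entries \cite{OT}.

The distance between $m_G$ and $d_r$ has motivated many non-convex decoders. Malek-Mohammadi, Babaie-Zadeh, Amini, and Jutten \cite{SRF} introduced the smoothed rank function (SRF) algorithm, and showed experimentally that it succeeds beyond the curve of \cite{OH}. Message passing comes close to $d_r$ in the experiments of \cite{RG}. These comparisons change the decoder and keep the measurements Gaussian. They leave open whether the curve is a limit of the nuclear norm itself, and whether better measurements could remove the gap.

Special operators are known to be very effective with algebraic decoders \cite{FS}, and with convex decoders under a positivity constraint \cite{DT,Kech}. For NNM over general matrices, we know of no earlier operator that provably improves the leading constant in \eqref{mG} without information about the singular vectors. Nor do we know of a lower bound for arbitrary operators that improves on counting parameters.

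We answer both questions at low rank. Recovery refers throughout to one matrix with uniformly random singular vectors.
\begin{itemize}
\item For every $K$ there is $\gamma>0$ such that $(1-\gamma)m_G$ measurements suffice whenever $\min(r,n_2/n_1)\le K$ and $r\le\gamma n_1$ (Theorem~\ref{thm:main}). This includes square matrices whose rank is a small fixed fraction of their size.
\item If $r$ is fixed, $n_1\to\infty$, and $n_2/n_1\to\infty$, then $(1+2\sqrt{r(r-1)}+o(1))n_2$ measurements suffice, whereas $m_G\sim2rn_2$ (Theorem~\ref{thm:wide}). For $r=1$, this is asymptotically $d_1$.
\item If $1\ll r\ll n_1$, then any operator that succeeds with probability tending to one has at least $(1-o(1))r(n_1+2n_2)$ measurements (Theorem~\ref{thm:lower}).
\end{itemize}
Together, these results determine exactly when Gaussian measurements are asymptotically optimal for $r=o(n_1)$ (Corollary~\ref{cor}).

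Our upper bounds extend the Gaussian width calculation of \cite{OH,CRPW}, which rests on Gordon's theorem \cite{Gordon}. The new ingredient is a subspace of measurements that lowers the squared width by more than its own dimension. One of the constructions uses Hurwitz--Radon families, which also underlie orthogonal space--time codes \cite{TJC}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:ops} describes the operators. Their recovery guarantees are proved in Section~\ref{sec:ana}. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:form}

Given a linear operator $\A:\R^{n_1\times n_2}\to\R^m$, NNM is the program
\begin{equation}\label{NNM}
\min_X\|X\|_*\quad\text{subject to}\quad\A(X)=\A(X_0).
\end{equation}
The nuclear, Frobenius, and spectral norms are denoted by $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|$. Let $X_0=U\Sigma V^T$ be a compact singular value decomposition of rank $r\ge1$. We say that $X_0$ is \emph{recovered} if it is the unique solution of \eqref{NNM}.

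Recovery does not depend on $\Sigma$. Indeed, suppose that $X'=U\Sigma'V^T$ and $\|X'+Z\|_*\le\|X'\|_*$. Then, for small $s>0$,
\[
\|X_0+sZ\|_*\le\|X_0-sX'\|_*+s\|X'+Z\|_*\le\|X_0\|_*.
\]

Let $p(\A)$ be the probability of recovery when $U$ and $V$ are independent and uniformly distributed. If $O_1$ and $O_2$ are independent Haar orthogonal matrices, the random operator $X\mapsto\A(O_1XO_2)$ recovers any fixed rank-$r$ matrix with probability $p(\A)$. Thus, $p(\A)$ corresponds to the weak notion of recovery used in \cite{SRF,OH,DGM}.

Let $\T=\{UB^T+B'V^T\}$ be the tangent space at $X_0$ to the manifold of rank-$r$ matrices, and let $\Pc_\T$ be the orthogonal projection onto it. The subdifferential of the nuclear norm at $X_0$ is
\[
\Sc=\{UV^T+W:\ W\in\T^\perp,\ \|W\|\le1\}.
\]

When $r/n_1\to0$, Gaussian operators succeed with probability tending to one if $m\ge(1+\eta)m_G$, and with probability tending to zero if $m\le(1-\eta)m_G$, for any fixed $\eta>0$. Appendix~\ref{app:G} recalls the argument.

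\section{The Proposed Operators}\label{sec:ops}

\subsection{The main idea}

We measure the projection of $X_0$ onto a chosen subspace $\Lc$, and then add Gaussian measurements. Let $G\in\R^{n_1\times n_2}$ have independent $N(0,1/n_2)$ entries, independent of $(U,V)$. For $t\ge0$, define
\begin{equation}\label{fdef}
f=\min_{Y\in\Lc,\ S\in\Sc}\|G+Y-tS\|_F .
\end{equation}

\begin{lemma}\label{lem:width}
There are absolute constants $C_0,c_0>0$ with the following property. Suppose that $r<n_1$ and that $f\le\varphi$ with probability at least $1/2$. Then, for every $\eta>0$, there is an operator with
\[
m\le\dim\Lc+n_2(\varphi+\eta)^2+2,\qquad p(\A)\ge1-C_0e^{-c_0n_1\eta^2/(1+t)^2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal C$ be the cone generated by the matrices $Z\in\Lc^\perp$ with $\|X_0+Z\|_*\le\|X_0\|_*$. If $Z\in\mathcal C$ and $\|Z\|_F\le1$, then $\ip GZ\le\ip{G+Y-tS}Z$ for all $Y\in\Lc$ and $S\in\Sc$. Hence, the Gaussian width $\omega$ of $\mathcal C$ is at most $\sqrt{n_2}\,\E_Gf$. Gordon's theorem \cite{Gordon}, \cite[Cor.~3.3]{CRPW} states that, if $\omega\le\sqrt{m'-1}$, the null space of $m'$ Gaussian measurements meets $\mathcal C\setminus\{0\}$ with probability at most $\exp(-(\sqrt{m'-1}-\omega)^2/2)$.

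Write $U$ and $V$ as the first columns of Haar matrices in $SO(n_1)$ and $SO(n_2)$. Since $\|S\|\le1$ on $\Sc$, the function $f$ is $t$-Lipschitz in each of these matrices and $1$-Lipschitz in $G$, in the Frobenius norm. Lipschitz concentration for Gaussian and Haar measures \cite{Meckes} shows that $f$ and $\E_Gf$ are sub-Gaussian about $\E f$ at scale $O((1+t)/\sqrt{n_1})$. Therefore, $\E_Gf\le\varphi+\eta/2$ outside an event whose probability has the stated form. Take $m'=\lceil n_2(\varphi+\eta)^2\rceil+1$, and fix a realization of the Gaussian measurements that does at least as well as the average.
\end{IEEEproof}

The subspaces will be analyzed along sequences of the following kind.

\begin{assumption}\label{ass}
We have $r/n_1\to0$ and $n_1/n_2\to\beta\in[0,1]$, and $r$ either is fixed or tends to infinity.
\end{assumption}

Set
\begin{equation}\label{consts}
u=\sqrt\beta,\qquad\theta=1+\beta,\qquad t_0=1+u,\qquad D=\theta+t_0^2.
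\end{equation}
Then $t_0^2=\theta+2u$ and $m_G\sim Drn_2$.

\begin{definition}
A number $c$ is \emph{achievable at level $t$} if there are subspaces $\Lc$ such that, for every $c'>c$, the inequality $\dim\Lc+n_2f^2\le c'rn_2$ holds with probability tending to one.
\end{definition}

The subspaces may be random if they are independent of $(U,V,G)$, because a good realization can then be fixed. The choice $\Lc=\{0\}$ achieves every number above $D$. Our aim is to go below $D$.

\subsection{Block Measurements}\label{sec:block}

Suppose that $\beta>0$. Let $\F$ be the reals or the quaternions $\mathbb H$. A matrix $y\in\F^{k_1\times k_2}$ defines a real linear map $y\otimes I_j$ from $\F^{k_2}\otimes\R^j$ to $\F^{k_1}\otimes\R^j$. Let $\Lc$ consist of the real matrices
\[
Y=\mathrm{diag}(y^{(1)}\otimes I_j,\dots,y^{(J)}\otimes I_j),
\]
padded with zeros, where $J$ is the largest number of blocks that fit. We use two configurations, each with a small parameter $\eps$.
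\begin{itemize}
\item[(R)] If $r\to\infty$, take $\F=\R$, $j=1$, $k_1=\lfloor\eps r\rfloor$, and $k_2=\lfloor\eps r/\beta\rfloor$.
\item[(H)] If $r$ is fixed, take $\F=\mathbb H$ and positive integers $k_1,k_2$ with $0\le k_1-\beta k_2\le1/2$. Let $j$ be a large fixed integer, and put $\eps=\beta k_2/(jr)$.
\end{itemize}
The integers in (H) exist because either $\beta$ is rational or its multiples are dense modulo one. In both configurations, $J\to\infty$, the blocks cover all but $o(n_1)$ rows, and $\dim\Lc\sim\eps rn_2$.

\subsection{Hurwitz--Radon Measurements}\label{sec:HR}

Suppose that $\beta=0$ and $r$ is fixed. Let $\Gamma_1,\dots,\Gamma_k$ be anticommuting real symmetric orthogonal matrices of size $d=2^k$. For $x\in\R^d$, let $R(x)$ be the $k\times d$ matrix with rows $(\Gamma_ix)^T$. Then
\begin{equation}\label{HR}
R(x)R(x)^T=\|x\|^2I_k,\qquad\|v^TR(x)\|=\|v\|\,\|x\|\quad(v\in\R^k).
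\end{equation}
Let $J=\lfloor n_2/d\rfloor$, and let $B_1,\dots,B_J\in\R^{n_1\times k}$ have independent $N(0,1/k)$ entries. The subspace $\Lc$ consists of the matrices
\[
Y=[\,B_1R(x_1)\ \cdots\ B_JR(x_J)\ \ 0\,],\qquad x_l\in\R^d .
\]
Its dimension is at most $n_2$.

\subsection{The Final Operator}

The operator consists of a basis of $\Lc$ and the Gaussian measurements of Lemma~\ref{lem:width}. The following remarks describe where the saving comes from.

\emph{Remark 1.} In configuration (R), the structured measurements are simply the entries in some diagonal blocks. The subspace $\Lc$ is closed under $Y\mapsto YY^TY$. We can therefore flatten the singular values of $Y$ in \eqref{fdef}, which lowers $\|G+Y\|$. The block structure also has a cost, and both effects are of order $\eps^3$. The gain turns out to be four times the cost at every $\beta>0$.

\emph{Remark 2.} For fixed rank, a linear choice of $Y$ is enough. The norm identities of quaternions and of Hurwitz--Radon families make the relevant Gram matrices fluctuate less than those of Gaussian measurements.

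\section{Recovery Analysis}\label{sec:ana}

We begin with a bound on the norm of a shifted Gaussian matrix.

\begin{lemma}\label{lem:edge}
Let $Y$ be deterministic, with singular values $\sigma_i$, and let $z>\|Y\|^2$. Put $\psi=n_2^{-1}\sum_i\sigma_i^2/(z-\sigma_i^2)$. Then
\[
(\E\|G+Y\|)^2\le\frac{(z+n_1/n_2+\psi)(z+1+\psi)}z.
\]
\end{lemma}
\begin{IEEEproof}
Let $g\sim N(0,I_{n_1+n_2}/n_2)$, and let $v=(v_1,v_2)$ range over pairs of unit vectors. The increments of $v_1^TGv_2$ have variance at most that of the increments of $g^Tv$. The Sudakov--Fernique inequality for processes with equal means \cite{Vitale} gives $\E\|G+Y\|\le\E\max_v(v_1^TYv_2+g^Tv)$.

For positive $\omega_1,\omega_2$ with $\omega_1\omega_2=z$, the matrix
\[
N=\begin{bmatrix}\omega_1I&-Y\\-Y^T&\omega_2I\end{bmatrix}
\]
is positive definite, and $2v_1^TYv_2=\omega_1+\omega_2-v^TNv$. Maximizing the resulting quadratic over all $v\in\R^{n_1+n_2}$ yields
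\[
2\E\|G+Y\|\le\omega_1+\omega_2+\frac{\tr N^{-1}}{n_2}
=\frac{z+n_1/n_2+\psi}{\omega_1}+\frac{z+1+\psi}{\omega_2}.
\]
It remains to optimize $\omega_1/\omega_2$.
\end{IEEEproof}

\subsection{A Bound for Block Measurements}

In this subsection and the next, the dimensions tend to infinity first. The symbols $O(\eps^i)$ and $o(\eps^i)$ refer to the subsequent limit $\eps\to0$. Their constants may depend on $\beta$ and, in (H), on $k_1$ and $k_2$.

Put $\nu=jr$. Let $G_1,G_2\in\F^{k_1\times\nu}$ and $H_1,H_2\in\F^{k_2\times\nu}$ be independent Gaussian matrices, with independent isotropic entries of mean square $1/\nu$. Define
\[
a=G_1G_1^*-I,\qquad b=H_1H_1^*-I,\qquad P=uG_1H_1^*,\qquad Q=uG_1H_2^*+\beta G_2H_1^*,
\]
and let $h$ be the self-adjoint map $y\mapsto ay+\beta yb$. For functions $y,y'$ of the four Gaussian matrices, write
\[
\ip y{y'}=\lim\frac{\E\,\mathrm{Re}\tr(yy'^*)}{k_1},\qquad M_i=\lim\frac{\E\tr((yy^*)^i)}{k_1},
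\]
\[
\kappa_2=\frac{M_2-\theta M_1^2}\beta,\qquad\kappa_3=\frac{M_3-3\theta M_1M_2+(2\theta^2-\beta)M_1^3}{\beta^2}.
\]
The last two quantities are rectangular free cumulants. They vanish for the Marchenko--Pastur law of ratio $\beta$, whose first moments are $1$, $\theta$, and $\theta^2+\beta$.

Every $y$ below is set to zero unless $\|a\|,\|b\|,\|P\|,\|Q\|\le\eps^{2/5}$. In (R), these norms are $O(\sqrt\eps)$ with probability tending to one \cite{DS}. In (H), the excluded event has probability smaller than any power of $\eps$. The truncation therefore does not affect our expansions. The functions $y$ that we use are convergent power series in the Gaussian matrices, so all the limits above exist.

Introduce the constants
\[
\bar M=\frac\eps{D-\eps},\qquad\bar t=t_0\sqrt{1+\bar M},\qquad t_1=\bar t\Big(1+\frac\eps D\Big),\qquad D_1=D-\eps+\frac{\theta\eps}D,
\]
and the matrix
\begin{equation}\label{y0}
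y_0=(D_1+h)^{-1}(t_1P+Q).
\end{equation}

Let $A$ and $B$ be independent scalars with the limiting mean eigenvalue distributions of $a$ and $b$. Let $\hat A$ and $\hat B$ be further independent scalars, whose laws are those of $A$ and $B$ reweighted by $1+A$ and $1+B$. Put $\xi_P=\hat A+\beta\hat B$. Let $\xi_Q$ equal $\hat A+\beta B$ with probability $1/\theta$, and $A+\beta\hat B$ with probability $\beta/\theta$. For a polynomial $\phi$,
\begin{equation}\label{spec}
\ip P{\phi(h)P}=\eps\,\E\phi(\xi_P),\qquad\ip Q{\phi(h)Q}=\theta\eps\,\E\phi(\xi_Q),\qquad\ip P{\phi(h)Q}=0 .
\end{equation}
To see this, expand $\phi(h)$ into maps $y\mapsto a^iyb^l$. Invariance under right multiplication gives $\E H_1^*b^lH_1=\nu^{-1}\E\tr(b^l(I+b))\,I$ and $\E H_2^*b^lH_2=\nu^{-1}\E\tr(b^l)\,I$. The cross terms vanish under the sign changes of $G_2$ and $H_2$. With the truncation understood, set
\[
g_P=\E(D_1+\xi_P)^{-1},\qquad g_Q=\E(D_1+\xi_Q)^{-1},\qquad
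\Lambda=\eps t_1^2\Big(\frac1{D+\eps}-g_P\Big)+\eps\theta\Big(\frac1D-g_Q\Big).
\]

\begin{lemma}\label{lem:master}
Suppose that $\|y\|=O(\eps^{2/5})$ surely and that $M_i=O(\eps^i)$ for $i\le4$. For small $\eps$, a number of the form
\begin{equation}\label{master}
D+\Lambda+t_0^2u\kappa_2+\ip{y-y_0}{(D_1+h)(y-y_0)}+O(\mathcal E)
\end{equation}
is achievable at a level $t\le3$, where $\mathcal E=\eps|M_1-\bar M|+\eps|\kappa_2|+|\kappa_3|+\eps^4$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction of $Y$.} The matrices $U$, $-GV$, $V$, $-G^TU$ can be coupled with four independent Gaussian matrices, with Frobenius errors $o(\sqrt r)$ in probability. To do so, take $U$ and $V$ to be polar factors of Gaussian matrices with entry variances $1/n_1$ and $1/n_2$. Then resample the component of $G^TU$ in the range of $V$, whose Frobenius norm is of order $r/\sqrt{n_2}$.

Within each block, the rows of these four Gaussian matrices can be arranged as $k_1\times\nu$ or $k_2\times\nu$ matrices over $\F$. After rescaling, they form a copy of $(G_1,G_2,H_1,H_2)$. Apply the function $y$ in every block to obtain $Y\in\Lc$. The blocks are independent, so bounded averages over them concentrate at their expectations. Given $(U,V)$, the matrix $Y$ is independent of $\Pc_{\T^\perp}G$.

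\emph{Choice of $t$.} In the limit, the quantity $\psi$ of Lemma~\ref{lem:edge} is $\beta\sum_iM_iz^{-i}$. Put $w=(\beta+\psi)(1+\psi)/z$. By continuity, there is $z=u+O(\eps)$ with $w+\psi=u$. The bound of Lemma~\ref{lem:edge} then converges to
\[
z+\theta+2\psi+w=\frac{(w+\beta+\psi)(w+1+\psi)}w=\frac{ut_0^2}w=t_0^2\Big(1+\frac\psi w\Big).
\]
Substituting $1/z=w/(\beta+\theta\psi+\psi^2)$ in the series for $\psi$ gives
\[
\psi=M_1w+\kappa_2w^2+\kappa_3w^3+O(\eps^4),\qquad w=u+O(\eps).
\]
The map $\Pc_{\T^\perp}$ does not increase the spectral norm. By the conditional independence above and Gaussian concentration, there is therefore a constant $t$ with
\begin{equation}\label{tval}
t^2=\bar t^{\,2}+t_0^2(M_1-\bar M+u\kappa_2)+O(\mathcal E)
\end{equation}
such that $\|\Pc_{\T^\perp}(G+Y)\|\le t$ with probability tending to one. Since $t=t_0+O(\eps)$, we have $t\le3$.

\emph{The tangent part.} On this event, with $X=G+Y$,
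\[
f^2\le\|\Pc_\T X-tUV^T\|_F^2=\|U^TX\|_F^2+\|XV\|_F^2-\|U^TXV\|_F^2-2t\tr(U^TXV)+t^2r.
\]
The coupling gives the following limits in probability:
\begin{align*}
r^{-1}\tr(U^TXV)&\to\alpha:=\ip yP,\\
r^{-1}\|U^TX\|_F^2&\to1-2u\ip y{G_1H_2^*}+\ip y{(I+a)y},\\
r^{-1}\|XV\|_F^2&\to\beta-2\beta\ip y{G_2H_1^*}+\beta\ip y{y(I+b)}.
\end{align*}
Also, $\|U^TXV\|_F^2\ge(\tr U^TXV)^2/r$. Hence, $\eps+\Phi(t)$ is achievable, where
\[
\Phi(t)=\theta+t^2-2\ip y{tP+Q}-\alpha^2+\ip y{(\theta+h)y}.
\]

\emph{Simplification.} We have $\alpha=O(\eps)$ and $D_1-\theta=t_0^2(1-\eps/D)$. Thus, \eqref{tval} implies
\[
\Phi(t)=\Phi(\bar t)+(D_1-\theta)(M_1-\bar M)+t_0^2u\kappa_2+O(\mathcal E).
\]
Use $-\alpha^2\le\bar\alpha^2-2\bar\alpha\alpha$ with $\bar\alpha=\bar t\eps/D=t_1-\bar t$. Completing the square and applying \eqref{spec} bounds the first two terms by
\[
\theta+\bar t^{\,2}+\bar\alpha^2-\frac{t_0^2\eps}D-\eps(t_1^2g_P+\theta g_Q)+\ip{y-y_0}{(D_1+h)(y-y_0)}.
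\]
Finally,
\[
\theta+\bar t^{\,2}+\bar\alpha^2-\frac{t_0^2\eps}D-\frac{\eps t_1^2}{D+\eps}-\frac{\eps\theta}D
=\bar t^{\,2}\Big(1-\frac\eps D\Big)+\theta-\eps=D-\eps,
\]
which proves \eqref{master}.
\end{IEEEproof}

\subsection{Bounded Aspect Ratio}

\begin{lemma}\label{lem:R}
Under Assumption~\ref{ass}, let $\beta>0$ and $r\to\infty$. Configuration (R) achieves
\[
D-3(t_0/D)^4\eps^3+o(\eps^3)
\]
at a level $t\le3$. For square matrices, this is $6-\eps^3/27+o(\eps^3)$.
\end{lemma}
\begin{IEEEproof}
The variables $1+A$ and $1+B$ have Marchenko--Pastur laws of ratios $\eps$ and $\eps/\beta$. The law of ratio $s<1$ has central moments $s$, $s^2$, and $2s^2+s^3$ of orders two, three, and four. Its reweighted version is a semicircle law with mean $1+s$ and variance $s$. We obtain the following means and central moments.
\[
\begin{array}{c|cccc}
&\text{mean}&\text{second}&\text{third}&\text{fourth}\\\hline
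\xi_P&2\eps&\theta\eps&0&2(\theta^2+\beta)\eps^2\\
\xi_Q&\eps&\theta\eps&2\beta\eps^2/\theta&2(\theta^2+\beta)\eps^2+O(\eps^3)
\end{array}
\]
Both variables are $O(\sqrt\eps)$. Expanding about their means gives
\[
g_P=\frac1{D+\eps}-\frac{\theta\eps^2}{D^4}+\frac{2\beta\eps^2}{D^5}+o(\eps^2),\qquad
g_Q=\frac1D-\frac{2\beta\eps^2}{\theta D^4}+\frac{2\beta\eps^2}{D^5}+o(\eps^2).
\]
Since $t_0^2+\theta=D$, it follows that
\begin{equation}\label{loss1}
\Lambda=t_0^2\theta\,\eps^3/D^4+o(\eps^3).
\end{equation}
The same expansion for $(D_1+\xi)^{-2}$ yields
\[
M_1(y_0)=\frac{\eps(\bar t^{\,2}+\theta)}{D^2}\Big(1+\frac{\theta\eps}{D^2}\Big)+O(\eps^3)=\bar M+O(\eps^3).
\]
Appendix~\ref{app:k} shows that
\begin{equation}\label{loss2}
\kappa_2(y_0)=2\eps^3/D^4+o(\eps^3).
\end{equation}

We now flatten the singular values of $y_0$. For a constant $\zeta$, let
\[
y=y_0-\zeta q,\qquad q=y_0y_0^Ty_0-\theta M_1(y_0)\,y_0.
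\]
In spectral norm, $y_0=(t_0P+Q)/D+O(\eps)$. Given $G_1$ and $G_2$, the columns of $t_0P+Q$ are independent Gaussian vectors with covariance $(\beta D/r)(I+O(\sqrt\eps))$. Hence, as $\eps\to0$, the moments of $Dy_0y_0^T/\eps$ and of $Dyy^T/\eps$ tend to those of the Marchenko--Pastur law of ratio $\beta$. In particular, $\kappa_3(y)=o(\eps^3)$ and
\[
\ip qq=\big(M_3-2\theta M_1M_2+\theta^2M_1^3\big)(y_0)=\beta\eps^3/D^3+o(\eps^3).
\]
Since $\ip q{y_0}=\beta\kappa_2(y_0)=O(\eps^3)$, we still have $M_1(y)=\bar M+O(\eps^3)$. The gradient of $M_2-\theta M_1^2$ at $y_0$ is $4q$, so
\[
\kappa_2(y)=\kappa_2(y_0)-4\zeta\ip qq/\beta+O(\eps^4).
\]
Thus, $\mathcal E=o(\eps^3)$, and \eqref{master} equals
\[
D+\frac{t_0^2(\theta+2u)}{D^4}\eps^3+\frac{D\beta\zeta^2-4t_0^2u\zeta}{D^3}\eps^3+o(\eps^3).
\]
The second term is $t_0^4\eps^3/D^4$. For $\zeta=2t_0^2/(uD)$, the third is $-4t_0^4\eps^3/D^4$.
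\end{IEEEproof}

\begin{lemma}\label{lem:H}
Under Assumption~\ref{ass}, let $\beta>0$ and let $r$ be fixed. Configuration (H) achieves
\[
D-\frac{t_0^2\eps^2}{2k_2D^2}+o(\eps^2)
\]
at a level $t\le3$.
\end{lemma}
\begin{IEEEproof}
Take $y=y_0$. The squared modulus of a Gaussian quaternion with mean square one has variance $1/2$. Therefore,
\[
\E A^2=\frac{k_1-1/2}\nu=\eps-\eta_1,\qquad\beta\,\E B^2=\frac{\beta(k_2-1/2)}\nu=\eps-\eta_2,
\]
where $\eta_1=(\beta k_2-k_1+1/2)/\nu\ge0$ and $\eta_2=\eps/(2k_2)$. Put $v=\E A^2+\beta^2\E B^2$. Then $\E\xi_P=2\eps-\eta_1-\eta_2$ and $\E\xi_Q=v/\theta$, and both second moments are $v+o(\eps)$. Expanding the resolvents gives
\[
\frac1{D+\eps}-g_P=-\frac{\eta_1+\eta_2}{D^2}-\frac{v-\theta\eps}{D^3}+o(\eps),\qquad
\frac1D-g_Q=\frac{v-\theta\eps}{\theta D^2}-\frac{v-\theta\eps}{D^3}+o(\eps).
\]
The terms containing $v-\theta\eps$ cancel in $\Lambda$, which leaves $\Lambda=-t_0^2\eps(\eta_1+\eta_2)/D^2+o(\eps^2)$.

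By \eqref{spec}, $M_1=\eps/D+O(\eps^2)$, and hence $\mathcal E=O(\eps^3)$. As $j\to\infty$, the central limit theorem shows that $y_0/\sqrt{M_1}$ converges, with all moments, to a $k_1\times k_2$ quaternionic Gaussian matrix. Consequently,
\[
M_2/M_1^2\to1+(k_1-1/2)/k_2\le\theta,
\]
so $\kappa_2\le o(\eps^2)$. The result follows from Lemma~\ref{lem:master}.
\end{IEEEproof}

\subsection{Wide Matrices}

\begin{lemma}\label{lem:W}
Under Assumption~\ref{ass}, let $\beta=0$ and let $r$ be fixed. Suppose that $0<\lambda<1$ and $1+t^2>2r/(r-\lambda^2)$. Then
\[
\frac{1+(1+t^2)(r-2\lambda+\lambda^2)}r
\]
is achievable at level $t$.
\end{lemma}
\begin{IEEEproof}
Use the subspace of Section~\ref{sec:HR}. The hypothesis allows us to fix $k\ge3$ so large that
\[
\mu:=\lambda^2(1+t^2)\frac k{kr-2}<t^2-1 .
\]
Let $V$ be the polar factor of a matrix $V_1$ with independent $N(0,1/n_2)$ entries, so that $\|V-V_1\|_F\to0$ in probability. The matrix $\Xi=tV_1^T-U^TG$ has independent $N(0,(1+t^2)/n_2)$ entries. Split it into $r\times d$ blocks $\Xi_l$.

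By \eqref{HR}, the map $\mathcal B_l:x\mapsto U^TB_lR(x)$ satisfies $\mathcal B_l^*\mathcal B_l=\chi_lI$, where $\chi_l=\|U^TB_l\|_F^2$. The variable $k\chi_l$ is chi-squared with $kr$ degrees of freedom and is independent of $\Xi$. Define $Y$ by $x_l=\lambda\mathcal B_l^*\Xi_l/\chi_l$. Then $\mathcal B_lx_l$ is $\lambda$ times the projection of $\Xi_l$ onto a $d$-dimensional subspace. By the law of large numbers,
\[
\|U^TY-\Xi\|_F^2\to(1+t^2)(r-2\lambda+\lambda^2),\qquad\sum_l\|x_l\|^2\to\mu .
\]
Replace $x_l$ by zero whenever $n_2\|x_l\|^2>\sqrt{n_2/n_1}$. Neither limit changes, because $n_2\|x_l\|^2$ and $n_2\|\Xi_l\|_F^2$ have fixed integrable laws.

Let $U_\perp$ be an orthonormal complement of $U$. Condition on $U$, $V_1$, $U^TG$, and all $U^TB_l$. The rows of $N=U_\perp^T(G+Y)$ are then independent centered Gaussian vectors with covariance
\[
\Omega=I/n_2+k^{-1}\mathrm{diag}\big(R(x_l)^TR(x_l)\big).
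\]
We have $\tr\Omega\to1+\mu$ and $n_1\|\Omega\|\to0$. The Chevet--Gordon bound $\E\|N\|\le\sqrt{\tr\Omega}+\sqrt{n_1\|\Omega\|}$ and Gaussian concentration give $\|N\|\le t$ with probability tending to one. Moreover, $\E\|NV\|_F^2\le rn_1\|\Omega\|\to0$. When $\|N\|\le t$,
\[
f^2\le\|U^T(G+Y)-tV^T\|_F^2+\|NV\|_F^2,
\]
and the right side converges to $(1+t^2)(r-2\lambda+\lambda^2)$. Since $\dim\Lc\le n_2$, the lemma follows.
\end{IEEEproof}

\subsection{The Recovery Guarantees}

\begin{theorem}\label{thm:main}
For every $K\ge1$ there is $\gamma>0$ with the following property. If $n_1\le n_2$, $1\le r\le\gamma n_1$, and $\min(r,n_2/n_1)\le K$, then there is an operator $\A:\R^{n_1\times n_2}\to\R^m$ with
\[
m\le(1-\gamma)m_G\qquad\text{and}\qquad p(\A)\ge1-C_0e^{-\gamma rn_1}.
\]
\end{theorem}
\begin{IEEEproof}
For a triple $(r,n_1,n_2)$, let $\Theta$ be the infimum of $(\dim\Lc+n_2\varphi^2)/m_G$ over all $\Lc$, all $t\le3$, and all $\varphi$ that satisfy the hypothesis of Lemma~\ref{lem:width}. We claim that, for some $\gamma_0\in(0,1)$, we have $\Theta<1-\gamma_0$ whenever $r\le\gamma_0n_1$ and $\min(r,n_2/n_1)\le K$.

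Otherwise, there is a sequence of such triples with $r/n_1\to0$ and $\liminf\Theta\ge1$. Pass to a subsequence that satisfies Assumption~\ref{ass}. If $\beta>0$, Lemma~\ref{lem:R} or Lemma~\ref{lem:H}, with a small fixed $\eps$, gives $\limsup\Theta<1$. If $\beta=0$, then $r$ is fixed and $D=2$. Apply Lemma~\ref{lem:W} with $\lambda=1/2$ and $t$ near its lower limit, which is at most $\sqrt{5/3}$. Since
\[
1+2r\,\frac{r-3/4}{r-1/4}=2r-\frac1{4r-1}<2r,
\]
we again have $\limsup\Theta<1$. This proves the claim.

Now apply Lemma~\ref{lem:width} with $\eta=\gamma_0\sqrt r/20$. We have $2rn_2\le m_G\le6rn_2$, so $\varphi^2\le6r$ and $n_2(2\varphi\eta+\eta^2)\le\gamma_0m_G/8$. The resulting operator has $m\le(1-7\gamma_0/8)m_G+2$ and failure probability at most $C_0\exp(-c_0\gamma_0^2rn_1/6400)$. Since $n_1\ge1/\gamma$, any sufficiently small $\gamma$ satisfies the statement.
\end{IEEEproof}

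If $r/n_1\to\rho>0$ and $n_1/n_2\to\beta>0$, the ratio of the Gaussian transition to $m_G$ has a limit, which tends to one as $\rho\to0$ \cite{ALMT}, \cite[Thm.~8]{DG}. Theorem~\ref{thm:main} therefore beats the Gaussian curve for all sufficiently small fixed $\rho$.

\begin{theorem}\label{thm:wide}
Let $r$ be fixed, $n_1\to\infty$, and $n_2/n_1\to\infty$. There are operators with $p(\A)\to1$ and
\[
m\le\big(1+2\sqrt{r(r-1)}+o(1)\big)n_2 .
\]
In particular, $(1+o(1))d_1$ measurements suffice for $r=1$, where $m_G\sim2d_1$.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:width} and~\ref{lem:W}, any limiting ratio $m/n_2$ above $1+2r(r-2\lambda+\lambda^2)/(r-\lambda^2)$ suffices. For $r\ge2$, the choice $\lambda=r-\sqrt{r(r-1)}$ gives the stated constant. For $r=1$, the expression is $1+2(1-\lambda)/(1+\lambda)$, and we let $\lambda\to1$. A diagonal argument makes the slack $o(1)$.
\end{IEEEproof}

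\section{A Lower Bound for All Operators}\label{sec:lower}

The next result limits what any design can gain. It holds in all dimensions and for all ranks.

\begin{theorem}\label{thm:lower}
Let $1\le r\le n_1\le n_2$. Every operator $\A:\R^{n_1\times n_2}\to\R^m$ with $p(\A)>0$ satisfies
\[
m\ge(r-1)(n_1+n_2-r)+p(\A)\,\frac{r(n_1-r+1)(n_2-r+1)}{n_1}.
\]
\end{theorem}
\begin{IEEEproof}
We first show that $\A$ is almost surely injective on $\T$. The recovered matrices form a semialgebraic subset of the rank-$r$ manifold. This subset has positive measure, so it contains an open set, on which $\A$ is injective. By the constant rank theorem, $\A$ is injective on some tangent space. This is a rank condition on a matrix that depends polynomially on the factors $U$ and $V$, so it holds almost surely.

Complete $U$ and $V$ to orthonormal bases $(u_k)$ and $(v_l)$, and let $E_{kl}=u_kv_l^T$. Let $\mathcal N$ be spanned by the $E_{kl}$ with $k\ne l$ and $\min(k,l)\le r$. For $i\le r$, let $\mathcal N_i\subset\mathcal N$ be spanned by those for which $k$ or $l$ belongs to $\{1,\dots,r\}\setminus\{i\}$. Then $\dim\mathcal N_i=(r-1)(n_1+n_2-r)$.

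Let $\mathcal R$ be the range of $\A^*$, and let $\Pi$ and $\Pi_i$ be the orthogonal projections onto $\mathcal R\cap\mathcal N^\perp$ and $\mathcal R\cap\mathcal N_i^\perp$. Since $\A$ is injective on $\mathcal N_i\subset\T$, we have $\tr\Pi_i\le m-\dim\mathcal N_i$.

If $X_0$ is recovered, the optimality condition for \eqref{NNM} provides a matrix $S\in\mathcal R\cap\Sc$. It satisfies $\Pi S=S$, $\ip S{UV^T}=r$, and $\|S\|_F^2\le n_1$. By the Cauchy--Schwarz inequality, $\|\Pi(UV^T)\|_F^2\ge r^2/n_1$.

Changing the sign of one $u_i$ preserves both $\Pi$ and the law of $(U,V)$. The cross terms in $\|\Pi\sum_iE_{ii}\|_F^2$ therefore have mean zero, and
\[
p(\A)\frac{r^2}{n_1}\le\E\|\Pi(UV^T)\|_F^2=\sum_{i=1}^r\E\|\Pi E_{ii}\|_F^2\le\sum_{i=1}^r\E\|\Pi_iE_{ii}\|_F^2 .
\]
Condition on the pairs $(u_k,v_k)$ with $k\le r$ and $k\ne i$. They determine $\Pi_i$. The unit vector $E_{ii}$ is then isotropic in a subspace of dimension $(n_1-r+1)(n_2-r+1)$. Consequently,
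\[
\E\|\Pi_iE_{ii}\|_F^2\le\frac{m-(r-1)(n_1+n_2-r)}{(n_1-r+1)(n_2-r+1)}.
\]
Summing over $i$ completes the proof.
\end{IEEEproof}

For $n\times n$ matrices with $r/n\to\rho>0$ and $p(\A)\to1$, Theorem~\ref{thm:lower} gives $\liminf m/n^2\ge1-(1-\rho)^3$, whereas $d_r/n^2\to1-(1-\rho)^2$. Hence, NNM stays away from the degrees of freedom at every rank fraction $\rho\in(0,1)$, whatever the operator.

\begin{corollary}\label{cor}
Consider a sequence of sizes with $n_1\le n_2$ and $r/n_1\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every sequence of operators with $p(\A)\to1$ has $\liminf m/m_G\ge1$.
\item[(b)] Both $r\to\infty$ and $n_2/n_1\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Under (b), both $m_G$ and the bound of Theorem~\ref{thm:lower} are $(2+o(1))rn_2$. If (b) fails, then $\min(r,n_2/n_1)$ is bounded along a subsequence. Use Theorem~\ref{thm:main} on that subsequence, and measure all entries elsewhere.
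\end{IEEEproof}

\section{Conclusion}\label{sec:con}

For real matrices of rank $r=o(n_1)$ with random singular vectors, we determined when measurement design can improve the leading constant of the Gaussian phase transition of NNM. It can do so unless the rank and the aspect ratio both diverge. For wide matrices of rank one, a suitable design reaches the degrees-of-freedom limit. For square matrices with $1\ll r\ll n$, none does, so a different decoder, such as those studied in \cite{SRF,RG}, is needed to approach that limit.

The best constant for square matrices remains open. For $1\ll r\ll n$, our bounds place the optimal number of measurements between $(3-o(1))nr$ and $6(1-\gamma)nr$. The proof does not give a numerical value for $\gamma$, and we make no claim about the size of the saving in moderate dimensions.

\appendices
\section{Proof of \eqref{loss2}}\label{app:k}

Expanding \eqref{y0} in a Neumann series gives $y_0=\sum_\alpha L_\alpha R_\alpha^T$. Each $L_\alpha$ is a multiple of $a^iG_1$ or $a^iG_2$, and each $R_\alpha$ is $b^lH_1$ or $b^lH_2$. The series converges geometrically in spectral norm. Its leading terms are $x/D-(ax+\beta xb)/D^2$, where
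\[
x=t_0P+Q=u\sum_{i,l}C_{il}G_iH_l^T,\qquad C=\begin{bmatrix}t_0&1\\u&0\end{bmatrix}.
\]
Every other term has a coefficient $O(\eps)$ or contains at least two factors from $\{a,b\}$. Note that $\tr CC^T=D$ and $F:=\|CC^T\|_F^2=D^2-2\beta$.

The families of $r\times r$ matrices $(L_\alpha^TL_{\alpha'})$ and $(R_\alpha^TR_{\alpha'})$ are independent and invariant in law under orthogonal conjugation. They are therefore asymptotically free \cite{CS}. Write $\tau=\lim r^{-1}\tr$. For $X,X'$ in the first family and $Z,Z'$ in the second, freeness gives
\[
\tau(XZX'Z')=\tau(XX')\tau(Z)\tau(Z')+\tau(X)\tau(X')\tau(ZZ')-\tau(X)\tau(X')\tau(Z)\tau(Z').
\]
Define the Gram arrays $W_L=(\tau(L_\alpha^TL_{\alpha'}))$ and $W_R=(\tau(R_\alpha^TR_{\alpha'}))$, and the matrices
\[
N_L=\sum_{\alpha,\alpha'}(W_R)_{\alpha\alpha'}L_\alpha L_{\alpha'}^T,\qquad N_R=\sum_{\alpha,\alpha'}(W_L)_{\alpha\alpha'}R_\alpha R_{\alpha'}^T.
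\]
The limiting eigenvalue distributions of $N_L$ and $N_R$ have means $M_1$ and $\beta M_1$. Let $\Var$ denote their variances. Applying the freeness identity to $\tr((y_0y_0^T)^2)$ gives
\begin{equation}\label{three}
M_2-\theta M_1^2=\Var N_L+\beta^{-1}\Var N_R-\eps^{-1}\tr\big((W_LW_R)^2\big).
\end{equation}

We have $\tau(G_i^TG_l)=\eps\delta_{il}$ and $\tau(H_i^TH_l)=(\eps/\beta)\delta_{il}$, whereas $\tau(G_i^TaG_l)$ and $\tau(H_i^TbH_l)$ are $O(\eps^2)$. Also, $G_iG_l^T$ and $H_iH_l^T$ equal $\delta_{il}I+O(\sqrt\eps)$. Hence, up to errors $O(\eps^2)$ in spectral norm,
\[
N_L=\frac\eps{D^2}\Big[\sum_{i,l}(CC^T)_{il}G_iG_l^T-2a\Big],\qquad
N_R=\frac{\beta\eps}{D^2}\Big[\sum_{i,l}(C^TC)_{il}H_iH_l^T-2\beta b\Big].
\]
For a symmetric $2\times2$ matrix $S$, the limiting spectral variance of $\sum S_{il}G_iG_l^T$ is $\eps\|S\|_F^2$. With $H_i$ in place of $G_i$, it is $(\eps/\beta)\|S\|_F^2$. Up to $o(\eps^3)$, the three terms of \eqref{three} are therefore $\eps^3/D^4$ times
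\[
\|CC^T-2e_1e_1^T\|_F^2=F-4t_0^2,\qquad\|C^TC-2\beta e_1e_1^T\|_F^2=F-4\beta t_0^2,\qquad-F.
\]
Their sum is $D^2-4\theta t_0^2-2\beta=(t_0^2-\theta)^2-2\beta=2\beta$. Division by $\beta$ proves \eqref{loss2}.

\section{The Gaussian Threshold}\label{app:G}

This is the standard calculation of \cite{OH,CRPW,ALMT}, included to cover all the regimes considered here. By passing to subsequences, we may impose Assumption~\ref{ass}. Success above $m_G$ follows from Lemma~\ref{lem:width} with $\Lc=\{0\}$ and $t$ slightly larger than $t_0$.

For failure, choose integers $\ell$ with $r\ll\ell\ll n_1$. The $\ell$ largest singular values of $\Pc_{\T^\perp}G$ converge to $t_0$. Let $W$ be the sum of the outer products of the corresponding pairs of singular vectors. Put $G'=\Pc_\T G-UU^TGVV^T$ and, for small $\eta>0$,
\[
Z=G'-t_0UV^T+(1-\eta)\frac{t_0r}\ell W.
\]
The derivative of the nuclear norm at $X_0$ in the direction $Z$ is $-\eta t_0r<0$. Moreover, $\ip GZ/r\to D-\eta t_0^2$ and $\|Z\|_F^2/r\to D$ in probability. Letting $\eta\to0$ shows that the statistical dimension $\delta$ of the descent cone is at least $(1-o(1))m_G$. By \cite[Thm.~7.1]{ALMT}, if $m\le\delta-s$ with $s>0$, Gaussian measurements succeed with probability at most $4\exp(-s^2/(8(\delta+s)))$. This tends to zero when $m/m_G$ stays below a constant smaller than one.

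\end{document}
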